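# A Rank-Reversal Characterization of Transelliptical Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transelliptical graphical model is defined through latent variables, and its rank-based Markov property is derived from them. We ask which property of the observed variables forces this latent structure to exist. We show that two conditions are necessary and sufficient: (i) given a separating set, the joint law of the conditional ranks is unchanged when the ranks on one side are reversed; (ii) the conditional median of each variable is a monotone bijection of each neighbor. The result holds for every graph that is connected and has a connected complement, and so for every connected graph on $d$ vertices with maximum degree below $d/2$. We assume positive continuous densities, but no moments, derivatives or linearity. Condition (i) need only be checked on connected sets of at most three variables. We also characterize the nonparanormal family among Markov random fields, and show that neither connectivity assumption can be dropped.

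**Keyword:** Transelliptical family; Undirected graphical models; Conditional copula; Markov property; Reflection groups.

## 1 Introduction

We study how a graphical model can be recognized from its conditional distributions. Let $\boldsymbol X=(X_1,\dots,X_d)^T$ be a random vector and $G=(V,E)$ an undirected graph on its coordinates. When separation in $G$ means conditional independence, the Hammersley–Clifford theorem converts the separation statements into an explicit form for a positive density (Besag, 1974).

The transelliptical graphical model of Liu, Han and Zhang (2012, 2013) is built in the opposite direction. It postulates that $\boldsymbol X$ comes from a Gaussian vector by a random scaling followed by unknown monotone transformations of the margins. It contains the nonparanormal model (Liu et al., 2009) and the elliptical model (Vogel and Fried, 2011). From this hierarchy, Liu et al. (2013, Theorem 3.15) derive a global Markov property for the observed layer: separated variables have zero conditional Kendall's tau. Rossell and Zwiernik (2021) show that a missing edge also makes one latent variable conditionally uncorrelated with every function of the other. Stöber et al. (2013) study when the conditional copulas of an elliptical law are free of the conditioning value. All these results assume that the latent elliptical layer exists.

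Classical characterizations do not supply that layer. Eaton (1986) characterizes spherical laws through conditional expectations in all directions, and the auto-normal scheme of Besag (1974) starts from normal conditionals with linear means. Both need to know the scale on which the variables can be added. In the transelliptical model that scale is unknown.

In this paper we prove a converse to the rank-based Markov property. The conditional Kendall's tau vanishes because of a symmetry: given a separator, the ranks on one side can be reversed without changing the joint law. We call this the *reversal Markov property*. We show that, together with monotone conditional medians along the edges, it characterizes the transelliptical graphical model. The hypotheses use only the order on each coordinate axis. The marginal transformations, the generating variable and the sparse concentration matrix all appear in the conclusion. We are not aware of an earlier characterization of elliptical copulas of this kind.

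The graph plays an essential role. On a star or a complete graph, the same hypotheses admit distributions that are not transelliptical. Our proof first finds a linear structure on an induced path with four vertices and then spreads it through the graph.

Section 2 fixes notation and states the tools we borrow. Section 3 gives the characterization and its consequences. Section 4 describes how the latent layer is constructed, and Section 5 discusses what remains open. The appendix contains the proofs.

## 2 Background

We write $j\sim k$ if $(j,k)\in E$, and $\partial A$ for the set of vertices outside $A$ that have a neighbor in $A$. A set of vertices is *connected* if it induces a connected subgraph. The *complement* of $G$ joins exactly those pairs that $G$ does not. For disjoint $A,B,C\subset V$, the set $C$ *separates* $A$ from $B$ if every path from $A$ to $B$ meets $C$. We allow $B$ and $C$ to be empty.

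### 2.1 Transelliptical Distributions

A random vector is *spherical* if its law is invariant under orthogonal maps. A vector $\boldsymbol Z$ is *elliptical* with center $\boldsymbol\nu$ and positive definite scatter $\boldsymbol\Sigma$ if $\boldsymbol\Sigma^{-1/2}(\boldsymbol Z-\boldsymbol\nu)$ is spherical. The length of this vector is the generating variable.

**Definition 2.1** (Liu et al., 2013)**.** *The vector $\boldsymbol X$ is transelliptical if there are strictly increasing $f_1,\dots,f_d$ such that $(f_1(X_1),\dots,f_d(X_d))^T$ is elliptical with center $\mathbf 0$, has no atom at $\mathbf 0$, and has a scatter $\boldsymbol\Sigma$ with unit diagonal. Its latent graph joins $j\ne k$ when $\boldsymbol\Theta_{jk}\neq0$, where $\boldsymbol\Theta:=\boldsymbol\Sigma^{-1}$. It is nonparanormal if the elliptical vector can be taken to be Gaussian.*

### 2.2 Conditional Ranks

**Definition 2.2** (Regularity)**.** *The vector $\boldsymbol X$ is regular if it has a positive continuous density on $\mathbb R^d$ and all the marginal densities obtained by integrating it are finite and continuous.*

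A product of open intervals can replace $\mathbb R^d$ after a smooth change of the margins. For regular $\boldsymbol X$, conditional laws are defined at every conditioning value. By Scheffé's lemma they vary continuously in total variation. Hence the conditional distribution function $F_{j|C}(x_j\mid \boldsymbol x_C)$ and its inverse are jointly continuous. The *conditional ranks* are

$$U_{j|C}:=F_{j|C}(X_j\mid \boldsymbol X_C),\qquad \boldsymbol U_{A|C}:=(U_{j|C})_{j\in A}.$$

We denote by $m_j$ the conditional median of $X_j$ given all the other variables.

### 2.3 Three Known Results

**(F1)** If a probability measure on $\mathbb R^n$ is not carried by a hyperplane, the invertible affine maps that preserve it form a compact group (Billingsley, 1966). Such a group fixes a point and preserves an inner product.

**(F2)** An infinite irreducible subgroup of $O(n)$ that is generated by reflections is dense in $O(n)$ (Eaton and Perlman, 1977).

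**(F3)** If a graph with at least two vertices is connected and has a connected complement, it contains an induced path on four vertices (Seinsche, 1974).

## 3 Characterization of Transelliptical Graphical Models

### 3.1 The Reversal Markov Property

**Definition 3.1** (Reversal Markov property)**.** *A regular $\boldsymbol X$ is reversal Markov on $G$ if, whenever $C$ separates $A$ from $B$,*

$$(\mathbf 1-\boldsymbol U_{A|C},\ \boldsymbol U_{B|C})\ \stackrel d=\ (\boldsymbol U_{A|C},\ \boldsymbol U_{B|C})\quad\text{given }\boldsymbol X_C=\boldsymbol x_C,\ \text{for every }\boldsymbol x_C. \tag{3.1}$$

Reversing one variable changes the sign of Kendall's tau. Thus (3.1) gives $\tau(X_j,X_k\mid\boldsymbol X_C)=0$ for $j\in A$ and $k\in B$, and likewise for any other measure of concordance. When $B$ is empty, (3.1) says that the conditional copula of $\boldsymbol X_A$ is *radially symmetric*.

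**Definition 3.2** (Monotone edges)**.** *A regular $\boldsymbol X$ has monotone edges on $G$ if, whenever $j\sim k$ and the remaining variables are fixed, $x_k\mapsto m_j$ is a monotone bijection of $\mathbb R$.*

**Theorem 3.3.** *Let $d\ge2$, let $G$ and its complement be connected, and let $\boldsymbol X$ be regular. The following are equivalent.*

1. *$\boldsymbol X$ is transelliptical with latent graph $G$.*
2. *$\boldsymbol X$ is reversal Markov and has monotone edges on $G$.*
3. *$\boldsymbol X$ has monotone edges on $G$, and (3.1) holds for every connected $A$ with $|A|\le3$, with $C=\partial A$ and $B=V\setminus(A\cup C)$.*

A graph with a disconnected complement has a vertex of degree at least $d/2$. The theorem therefore covers all connected graphs of maximum degree below $d/2$, with no restriction on cycles or cliques.

### 3.2 Relationship with Conditional Independence

For a Markov random field, (3.1) reduces to radial symmetry. This gives a description of the nonparanormal family that does not mention the normal distribution.

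**Corollary 3.4.** *Let $G$ be as in Theorem 3.3. Let $\boldsymbol X$ be a regular Markov random field on $G$ with monotone edges. Then $\boldsymbol X$ is nonparanormal if and only if every connected pair and triple has a radially symmetric conditional copula given the other variables.*

When there is no conditional independence at all, radial symmetry need not be assumed. Call a function $a$ on $(0,1)^A$ *odd* if $a(\mathbf 1-\boldsymbol u)=-a(\boldsymbol u)$. Consider the requirement that, whenever $C$ separates $A$ from $B$,

$$\operatorname{Cov}\{a(\boldsymbol U_{A|C}),\,b(\boldsymbol U_{B|C})\mid \boldsymbol X_C=\boldsymbol x_C\}=0 \tag{3.2}$$

for every $\boldsymbol x_C$, every bounded odd $a$ and every bounded $b$. Both (3.1) and conditional independence imply (3.2), and (3.2) is vacuous when $B$ is empty.

**Corollary 3.5.** *Let $G$ be connected with maximum degree $\Delta$, where $d>4(\Delta+1)$. Let $\boldsymbol X$ be regular, have monotone edges and satisfy (3.2). Suppose that for all $k\neq l$ and $C\subset V\setminus\{k,l\}$, the variables $X_k$ and $X_l$ are dependent given $\boldsymbol X_C=\boldsymbol x_C$ for a dense set of $\boldsymbol x_C$. Then $\boldsymbol X$ is transelliptical with latent graph $G$.*

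The multivariate $t$ distributions with latent graph $G$ satisfy all these assumptions.

### 3.3 The Role of the Assumptions

**Proposition 3.6.** *In each case below there is a regular $\boldsymbol X$ with monotone edges on $G$ that is not transelliptical.*

1. *$G$ is a star or a complete graph with $d\ge3$, and $\boldsymbol X$ is reversal Markov.*
2. *$G$ is disconnected and has an edge, and $\boldsymbol X$ is reversal Markov.*
3. *$G$ has a vertex of degree at least two, and (3.1) holds whenever $|A|=1$.*

The third case shows that the pairwise interpretation of missing edges does not determine the family. One must reverse several variables at once.

## 4 Construction of the Latent Layer

In this section we assume statement 3 of Theorem 3.3. Call $A$ *small* if it is connected and $|A|\le 3$. For small $A$, let $r_A:\mathbb R^d\to\mathbb R^d$ replace each $x_j$, $j\in A$, by

$$F_{j|\partial A}^{-1}\big(1-F_{j|\partial A}(x_j\mid\boldsymbol x_{\partial A})\ \big|\ \boldsymbol x_{\partial A}\big)$$

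and leave the other coordinates unchanged. For fixed $\boldsymbol x_{\partial A}$, it acts on each coordinate in $A$ separately, as a decreasing involution. Its unique fixed point in $\mathbb R^A$ is its *center*. We write $r_j$, $r_{jk}$ and so on. The fixed set of $r_j$ is $\{x_j=m_j\}$, so $m_j$ depends only on the neighbors of $j$. The maps $r_j$ are the quantile reflections that underlie overrelaxation in Monte Carlo methods (Neal, 1998).

**Lemma 4.1.** *Let $A'\subset A$ be small sets.*

1. *The map $r_A$ preserves the conditional law of $\boldsymbol X_A$ given any value of $\boldsymbol X_{V\setminus A}$.*
2. *The maps $r_A$ and $r_{A'}$ commute. On the coordinates in $A'$, the map $r_A$ acts as $r_{A'}$ does when $\boldsymbol x_{A\setminus A'}$ is placed at the center of $r_A$.*
3. *Suppose $A\setminus A'=\{j\}$, and let $l\notin A$ be adjacent to $j$ and to no vertex of $A'$. With the other variables fixed, the $j$th coordinate of the center of $r_A$ is a monotone bijection of $x_l$.*

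A *scale* is a homeomorphism of $\mathbb R$, used as a new coordinate on an axis.

**Definition 4.2** (Flat sets)**.** *A connected set $W$ with $|W|\ge2$ is flat if, for each $\boldsymbol x_{V\setminus W}$, there are scales $z_j$, $j\in W$, in which every $r_j$, $j\in W$, takes the form $z_j\mapsto 2\ell_j-z_j$, with $\ell_j$ an affine function of $\boldsymbol z_{W\setminus\{j\}}$.*

The coefficient of $z_k$ in $\ell_j$ is nonzero exactly when $k\sim j$. A connected subset of a flat set is flat, provided it has at least two vertices. The next lemma turns flatness into ellipticity.

**Lemma 4.3.** *Let $W$ be flat and contain an induced path on three vertices. In the scales of Definition 4.2, the conditional law of $\boldsymbol X_W$ given $\boldsymbol x_{V\setminus W}$ is elliptical. Its center is the unique solution of $z_j=\ell_j$, $j\in W$. Its inverse scatter $\boldsymbol\Theta$ is determined up to a factor by $\boldsymbol\Theta_{jk}/\boldsymbol\Theta_{jj}=-\partial\ell_j/\partial z_k$ for $k\ne j$.*

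To produce scales we use the defining identity of a symmetric space (Loos, 1969). The case $n=1$ below is a classical bisection argument of the type found in Aczél (1966).

**Lemma 4.4.** *Let $n\in\{1,2\}$. For each $P\in\mathbb R^n$, let $S_P$ fix $P$ and act on each coordinate separately as a decreasing involution of $\mathbb R$. Suppose that $(P,Q)\mapsto S_PQ$ is continuous and that*

$$S_QS_PS_Q=S_{S_QP}\quad\text{for all }P,Q. \tag{4.1}$$

*Then there are scales on the axes in which $S_PQ=2P-Q$.*

The last three lemmas create a flat edge, extend it locally, and cover the graph.

**Lemma 4.5.** *The middle edge of an induced path on four vertices is flat.*

**Lemma 4.6.** *Let $\{i,j\}$ be a flat edge.*

1. *If $v\neq i$ is adjacent to $j$ but not to $i$, then $\{i,j,v\}$ is flat.*
2. *If $k$ and $v$ are two such vertices and $k\sim v$, then $\{i,j,k,v\}$ is flat.*

**Lemma 4.7.** *If $G$ and its complement are connected, then $V$ is flat.*

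## 5 Discussion

On a connected sparse graph, the latent hierarchy of the transelliptical model is equivalent to two statements about observed conditional ranks. Within the regular distributions, the family therefore cannot be enlarged while keeping both the reversal interpretation of separation and monotone edges. The property is also local: reversal of connected sets of at most three variables implies reversal across every separator.

Our hypothesis is stronger than the vanishing of Kendall's tau, and we make no claim for that condition alone. We do not know whether the medians need to be onto, or whether connected pairs would suffice in place of triples. Among graphs with a disconnected complement, we have settled only stars and complete graphs.

## A Proofs

We use three elementary facts.

**(E1)** A continuous $\phi$ with $\phi(2c-z)=2\phi(c)-\phi(z)$ for all $c,z$ is affine (Jensen's equation). Equivalently, a continuous graph that is symmetric about each of its points is a line.

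**(E2)** If $t\mapsto\beta(t)z+\psi(t)$ is injective for every $z\in\mathbb R$, then $\beta$ is constant. Otherwise two of these lines in $z$ would cross.

**(E3)** If $(S_c)_{c\in\mathbb R}$ is a continuous family of involutions with $S_cS_{c'}S_c=S_{2c-c'}$, then $T_h:=S_{h/2}S_0$ is a flow. Indeed $S_{(n+1)c}S_{nc}=S_{nc}S_{(n-1)c}$, so $T_{nh}=T_h^n$ for integers $n$. Hence $T_{h+h'}=T_hT_{h'}$ for rational $h,h'$, and for all $h,h'$ by continuity.

We identify scales that differ by an affine map. Suppose the edge $\{j,k\}$ is flat. As $x_k$ varies, $r_j$ runs through all the reflections $z_j\mapsto2c-z_j$. By (E1) these maps determine the scale $z_j$, and then $\ell_j$ determines $z_k$. The same holds with $j$ and $k$ exchanged. Consequently:

**(E4)** The scales of a flat edge can vary only with variables adjacent to both of its ends.

### A.1 Proof of Theorem 3.3

*Proof.* Statement 2 contains statement 3. Assume statement 3. By Lemma 4.7, (F3) and Lemma 4.3, there are scales in which $\boldsymbol X$ is elliptical, with $\boldsymbol\Theta_{jk}\ne0$ for $j\neq k$ exactly on the edges. Affine changes make the scales increasing, the center zero and the diagonal of the scatter one. The law has no atoms. This is statement 1.

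Assume statement 1 and put $Z_j=f_j(X_j)$. A coordinate of an elliptical vector in dimension at least two has an interval as its support. Hence $f_j$ has no jumps, and the support of $\boldsymbol Z$ is a product of intervals. A convex support of an elliptical law is a solid ellipsoid or $\mathbb R^d$, so here it is $\mathbb R^d$. Thus each $f_j$ is a homeomorphism of $\mathbb R$.

Let $C$ separate $A$ from $B$, and let $D$ be the union of the components of $V\setminus C$ that meet $A$. The map

$$\boldsymbol z_D\mapsto-\boldsymbol z_D-2\boldsymbol\Theta_{D,D}^{-1}\boldsymbol\Theta_{D,C}\boldsymbol z_C,$$

with the other coordinates unchanged, preserves $\boldsymbol z^T\boldsymbol\Theta\boldsymbol z$ and hence the law of $\boldsymbol Z$. It therefore preserves the conditional law given $\boldsymbol z_C$ for almost every value, and for every value by continuity. It fixes $\boldsymbol z_B$ and is decreasing on each coordinate in $D$. A decreasing homeomorphism that preserves a continuous distribution function $F$ sends $F(z)$ to $1-F(z)$. This proves (3.1).

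Taking $D=\{j\}$ gives $f_j(m_j)=-\sum_{k\ne j}\boldsymbol\Theta_{jk}f_k(x_k)/\boldsymbol\Theta_{jj}$, so the edges are monotone. □

### A.2 Proof of Corollary 3.4

*Proof.* Conditional Gaussian laws are centrally symmetric, which gives necessity. Conversely, given $\boldsymbol X_{\partial A}$, the vector $\boldsymbol X_A$ is independent of the remaining variables. Radial symmetry, which is automatic when $|A|=1$, then gives statement 3 of Theorem 3.3. So $\boldsymbol X$ is transelliptical.

The graph has a missing edge, so two coordinates of the latent elliptical vector are conditionally independent given the rest. An elliptical vector with this property is Gaussian (Liu et al., 2013, Theorem 3.10; see also Rossell and Zwiernik, 2021, Proposition 2.5). □

### A.3 Proof of Corollary 3.5

*Proof.* Let $A$ be small. The degree bound shows that some vertex lies outside $A\cup\partial A$. Let $k$ be any such vertex. The same bound gives a vertex $l$ outside $A\cup\partial A\cup\{k\}\cup\partial\{k\}$. Put $C=V\setminus(A\cup\{k,l\})$, and condition on a value $\boldsymbol x_C$ at which $X_k$ and $X_l$ are dependent. We omit $C$ from the notation for ranks.

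For bounded odd $a$, (3.2) shows that $\mathbb E\{a(\boldsymbol U_A)\mid U_k,U_l\}$ is a constant $\bar a$. It also shows that odd functions of $U_k$ are uncorrelated with functions of $U_l$. By dependence, there are then bounded $e$ and $b$ with $e(1-u)=e(u)$ and $\operatorname{Cov}\{e(U_k),b(U_l)\}\ne0$. The product $ae$ is an odd function of $\boldsymbol U_{A\cup\{k\}}$, so

$$0=\operatorname{Cov}\{a(\boldsymbol U_A)e(U_k),b(U_l)\}=\bar a\operatorname{Cov}\{e(U_k),b(U_l)\}.$$

Thus $\bar a=0$ for all odd $a$. The law of $\boldsymbol X_A$ given $\boldsymbol X_{V\setminus A}$ is therefore invariant under reversal of $\boldsymbol U_{A|C}$. By continuity this holds at every conditioning value.

A regular law is preserved by at most one coordinatewise decreasing homeomorphism, and the one just found does not depend on $x_k$. Since $k$ was arbitrary, it depends only on $\boldsymbol x_{\partial A}$. This gives statement 3 of Theorem 3.3. The complement of $G$ is connected because $\Delta<d/2$. □

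### A.4 Proof of Proposition 3.6

*Proof.* For a finite index set $C$,

$$\cosh y+\sum_{i\in C}\cosh(y-x_i)=a_C\cosh(y-M_C),\qquad M_C:=\frac12\log\frac{1+\sum_{i\in C}e^{x_i}}{1+\sum_{i\in C}e^{-x_i}}, \tag{A.1}$$

where $a_C>0$ does not depend on $y$. The function $M_C$ is an increasing bijection in each argument. It is not affine when $|C|\ge2$: along the diagonal its slope is $|C|/(|C|+1)$ at zero and tends to $1/2$ at infinity.

*Case 1.* Let $X_0,\epsilon_1,\epsilon_2,\dots$ be independent with density proportional to $e^{-\cosh y}$, and put $X_i=X_0+\epsilon_i$. Use $(X_0,\dots,X_{d-1})$ for the star with hub $0$, and $(X_1,\dots,X_d)$ for the complete graph.

By (A.1), $X_0$ is symmetric about $M_C$ given any $\boldsymbol X_C$ with $0\notin C$. Hence every conditional law is centrally symmetric, which gives (3.1) for empty $B$. Two nonempty sets can be separated only in the star, with $0\in C$. The remaining variables are then conditionally independent and symmetric, so (3.1) holds again.

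Each $m_j$ is either $x_0$ or $M_{\partial\{j\}}$, so the edges are monotone. Each $r_j$ is $x_j\mapsto2m_j-x_j$. If the law were transelliptical, the formulas in Section A.1 and (E1) would make every $f_j$ affine, and then every $m_j$ affine. This contradicts $d\ge3$.

*Case 2.* On each component take a multivariate Cauchy vector with that component as its latent graph, and make these vectors independent. Both properties hold on each component and hence for the product. A transelliptical law with independent blocks is nonparanormal, by the result quoted in Section A.2. But a bivariate Cauchy copula is not Gaussian.

*Case 3.* Take the Markov random field with density proportional to

$$\exp\Big\{-\sum_j\cosh x_j-\sum_{(j,k)\in E}\cosh(x_j-x_k)\Big\}.$$

Conditional independence gives (3.1) for $|A|=1$. By (A.1), $X_j$ is conditionally symmetric about $m_j=M_{\partial\{j\}}$. The argument ends as in Case 1. □

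### A.5 Proof of Lemma 4.1

*Proof.* Condition (3.1) gives part 1 for almost every conditioning value, and continuity gives it for all.

For part 2, fix $\boldsymbol x_{V\setminus A}$. By part 1 and continuity, $r_A$ carries the conditional law of $\boldsymbol X_{A'}$ given $\boldsymbol x_{A\setminus A'}=\boldsymbol y$ to its conditional law given $r_A\boldsymbol y$. Each component of $r_{A'}$ is the unique decreasing homeomorphism that preserves the corresponding margin of such a law. So $r_A$ conjugates $r_{A'}$ at $\boldsymbol y$ to $r_{A'}$ at $r_A\boldsymbol y$, which is the commutation. If $\boldsymbol y$ is at the center, then $r_A\boldsymbol y=\boldsymbol y$, and uniqueness gives the second claim.

For part 3, let $c(x_l)$ be the $j$th coordinate of the center of $r_A$. Let $\boldsymbol\mu(y)$ be the center of $r_{A'}$ when $x_j=y$, which does not depend on $x_l$. By part 2, the center of $r_A$ is $(\boldsymbol\mu(c),c)$ and lies on $\{x_j=m_j\}$. Since the edges are monotone, the equation $y=m_j(\boldsymbol\mu(y),x_l)$ has a unique solution $x_l=\lambda(y)$, continuous in $y$. Thus $\lambda(c(x_l))=x_l$. The continuous function $c$ is therefore injective and has bounded preimages of bounded sets. So it is a monotone bijection. □

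### A.6 Proof of Lemma 4.3

*Proof.* The conditional law has full support. By (F1), its affine symmetry group $\mathcal G$ is compact. Take a fixed point of $\mathcal G$ as the origin, and use an invariant inner product $\boldsymbol z^T\boldsymbol\Theta\boldsymbol z'$.

The map $r_j\in\mathcal G$ negates the coordinate vector $\boldsymbol e_j$ and fixes a hyperplane. So it is the orthogonal reflection with mirror $(\boldsymbol\Theta\boldsymbol z)_j=0$. This gives the stated equations for the center and for $\boldsymbol\Theta$, and the latter determine $\boldsymbol\Theta$ up to a factor because $W$ is connected.

By Lemma 4.1, for small $A\subset W$ the map $r_A$ reflects the coordinates in $A$ through a point that lies on all their mirrors. Hence $r_A$ is $-\mathbf I$ on $\operatorname{span}\{\boldsymbol e_j:j\in A\}$ and $\mathbf I$ on its orthogonal complement.

Let $1\sim2\sim3$ be an induced path. Then $r_1,\ r_3,\ r_{123}r_{23},\ r_2,\ r_{123}r_{12}$ are reflections. Their normals lie in the three-dimensional space $\operatorname{span}\{\boldsymbol e_1,\boldsymbol e_2,\boldsymbol e_3\}$ and are

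$$\boldsymbol e_1,\quad \boldsymbol e_3,\quad \boldsymbol e_2\times\boldsymbol e_3,\quad \boldsymbol e_2,\quad \boldsymbol e_1\times\boldsymbol e_2 .$$

Here $\boldsymbol e_1\perp\boldsymbol e_3$, while $\boldsymbol e_2$ is orthogonal to neither. Also

$$\langle\boldsymbol e_2\times\boldsymbol e_3,\boldsymbol e_1\times\boldsymbol e_2\rangle=\langle\boldsymbol e_1,\boldsymbol e_2\rangle\langle\boldsymbol e_2,\boldsymbol e_3\rangle\neq0.$$

So two of the five normals are orthogonal exactly when they are cyclically consecutive. In particular they span five distinct lines.

Suppose the five reflections generate a finite group. Then so do the half-turns about the five lines. The product of the half-turns about the two neighbors of a line is a rotation about that line of order at least three. Each of the five axes therefore has even order at least four. But a finite subgroup of $SO(3)$ is cyclic, dihedral, tetrahedral, octahedral or icosahedral, and has at most three such axes. This is a contradiction.

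Thus the reflections in $\mathcal G$ generate an infinite group. An invariant subspace either contains $\boldsymbol e_j$ or is orthogonal to it, so the connectedness of $W$ makes this group irreducible. By (F2), $\mathcal G$ is the full orthogonal group. □

### A.7 Proof of Lemma 4.4

*Proof.* **Dimension one.** Given $c_0<c_1$, define an increasing two-sided sequence by $c_{m+1}=S_{c_m}c_{m-1}$. By (4.1), $T=S_{c_{m+1}}S_{c_m}$ does not depend on $m$, so $S_{c_m}=T^mS_{c_0}$. Hence $S_{c_m}S_{c_k}S_{c_m}=S_{c_{2m-k}}$. Comparing fixed points gives $S_{c_m}c_k=c_{2m-k}$.

By the intermediate value theorem, $S_cc_0=c_1$ for some $c\in(c_0,c_1)$. The sequence started from $(c_0,c)$ has the previous one as its even terms. Repeating this gives a strictly increasing $\phi$ on the dyadic rationals with

$$S_{\phi(a)}\phi(b)=\phi(2a-b).$$

If $\phi$ had a finite limit $c$ at $+\infty$ or $-\infty$, then $S_c\phi(0)=c$, contrary to the injectivity of $S_c$. If $\phi$ jumped from $u$ to $v>u$ at a real point, letting $a$ increase and $b$ decrease to that point would give $S_uv=u$. This is also impossible. So $\phi$ extends to a homeomorphism, and $\phi^{-1}$ is the required scale.

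**Dimension two.** Write $S_P=(a_P,b_P)$ and $O=(0,0)$. The one-dimensional case applies on every horizontal or vertical line. Choose scales so that $a_{(x,0)}(x')=2x-x'$ and $b_{(0,y)}(y')=2y-y'$. By (E3) we have two flows

$$L_s:=S_{(s/2,0)}S_O=(x+s,\ \beta_s(y)),\qquad T_h:=S_{(0,h/2)}S_O=(\alpha_h(x),\ y+h),$$

where $\alpha$ and $\beta$ are flows on $\mathbb R$ that fix $0$. Let $\Gamma$ be the group of products of an even number of the $S_P$. It is transitive, since $L_sT_hO=(s,\beta_s(h))$. Each $g\in\Gamma$ satisfies $gS_Pg^{-1}=S_{gP}$. Define

$$J:=\{x:\ b_{(x,y)}(y')=2y-y'\text{ for all }y,y'\}.$$

By symmetry between the coordinates, it suffices to prove $J=\mathbb R$. We record three observations.

- The set $J$ is closed and contains $0$. Conjugation by $S_{(x,0)}$ shows that $x,x'\in J$ implies $2x-x'\in J$. So $J=\mathbb R$ if $J$ accumulates at $0$.
- Every fixed point $x$ of the flow $\alpha$ lies in $J$. Indeed, the translations $y\mapsto y+h$ then permute the maps $b_{(x,y)}$ by conjugation. By (E1) they are affine in the scale $\eta$ of that vertical line. They have no fixed points for $h\neq0$, so they are translations in $\eta$. Thus $\eta(y+h)-\eta(y)$ is free of $y$, and $\eta$ is affine.
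- If $\beta$ is trivial, conjugation by $L_s$ gives $J=\mathbb R$.

Suppose first that only the identity in $\Gamma$ fixes $O$. By transitivity the same holds at every point. A product of three of the $S_P$ has a fixed point $P'$, and must then equal $S_{P'}$. It is thus an involution, so $S_PS_QS_R=S_RS_QS_P$. It follows that $L_s$ and $T_h$ commute. Hence $\alpha_h(s)=\alpha_h(0)+s=s$, and $J=\mathbb R$.

Otherwise, let a nonidentity $g\in\Gamma$ fix $O$. By (E1) on the two axes, $g(x,y)=(\lambda x,\mu y)$ with $\lambda,\mu>0$. Conjugating the flows gives

$$\alpha_{\mu h}(\lambda x)=\lambda\alpha_h(x),\qquad \beta_{\lambda s}(\mu y)=\mu\beta_s(y).$$

If $\lambda=1$ then $\alpha$ is trivial, and if $\mu=1$ then $\beta$ is trivial. In both cases $J=\mathbb R$. We may therefore assume $\lambda\ne1$ and, replacing $g$ by its inverse if necessary, $\mu<1$.

Suppose $\alpha$ has no fixed point in $(0,\infty)$. Then $\alpha_h(1)=\lambda$ for some $h$, and so

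$$\alpha_{h(1+\mu+\dots+\mu^{m-1})}(1)=\lambda^m.$$

As $m\to\infty$, the left side converges in $(0,\infty)$ and the right side does not. Hence $\alpha$ has a fixed point $x^*>0$. All the points $\lambda^mx^*$, $m\in\mathbb Z$, are fixed, and they accumulate at $0$. Thus $J=\mathbb R$. □

### A.8 Proof of Lemma 4.5

*Proof.* Label the path $1\sim2\sim3\sim4$ and fix all other variables. The curves $K(x_1):=\{x_2=m_2(x_1,x_3)\}$ are graphs of homeomorphisms and partition the $(x_2,x_3)$-plane. By Lemma 4.1, the center of $r_{23}$ runs once through $K(x_1)$ as $x_4$ varies. So each point $P$ of the plane is the center for exactly one $(x_1,x_4)$. This pair solves $x_2=m_2$ and $x_3=m_3$ at $P$, and hence is continuous in $P$.

Let $S_P=(a_P,b_P)$ be the corresponding action of $r_{23}$. If $P\in K(x_1)$, then $a_P$ is the action of $r_2$ on the line through $(x_1,P)$. The map $b_P$ is then determined by the fact that $S_P$ preserves $K(x_1)$.

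Let $\mathcal Z$ be the set of $Q$ for which (4.1) holds for all $P$. It is closed, and $S_Q\mathcal Z=\mathcal Z$ for $Q\in\mathcal Z$. We show that $\mathcal Z$ is the whole plane.

**Step 1: $\mathcal Z$ contains two curves.** Let $\mathcal C$ be the graph of the conditional median of $X_2$ given $X_3$, with $X_1$ and $X_4$ integrated out. This median is the second coordinate of the center of $r_{12}$. By Lemma 4.1, $\mathcal C$ is the graph of a homeomorphism.

For fixed $x_4$, let $(\sigma_1,\sigma_2,\sigma_3)$ be the action of $r_{123}$. By Lemma 4.1, $(\sigma_2,\sigma_3)=S_Q$ for some $Q\in\mathcal C$, and every $Q\in\mathcal C$ arises in this way. Since $r_{123}$ commutes with $r_2$, the map $S_Q$ sends $K(x_1)$ to $K(\sigma_1x_1)$, and $\sigma_2a_P\sigma_2=a_{S_QP}$. So $S_QS_PS_Q$ has the two properties that determine $S_{S_QP}$. Hence $\mathcal C\subset\mathcal Z$.

In the same way, $\mathcal Z$ contains the graph $\mathcal C'$ of the conditional median of $X_3$ given $X_2$.

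**Step 2: $\mathcal Z$ is a union of parallel lines.** Since $r_{123}$ commutes with $r_{12}$, each $S_Q$ with $Q\in\mathcal C$ preserves $\mathcal C$. Apply the one-dimensional case of Lemma 4.4 along $\mathcal C$. We obtain scales $u$ for $x_2$ and $v$ for $x_3$ in which $\mathcal C$ is the diagonal and these $S_Q$ are point reflections. Their products include all translations along the diagonal. Thus $\mathcal Z=\{u-v\in I\}$ for a closed set $I$.

**Step 3: $I$ contains an interval.** Write $u,v$ also for the rescaled random variables. Suppose that $u-v$ equals a constant $c$ on $\mathcal C'$. Then

$$\mathbb P(u>v\mid v)=\tfrac12=\mathbb P(u-v<c\mid u).$$

Taking expectations and using full support gives $c=0$. But then

$$\mathbb P(u>0,v>0)=\mathbb P(u>v>0)+\mathbb P(v>u>0)=\tfrac12\mathbb P(v>0)+\tfrac12\mathbb P(u>0),$$

which contradicts full support. So $u-v$ is not constant on the connected set $\mathcal C'$, and $I$ contains a nondegenerate interval.

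**Step 4: conclusion.** Take a maximal nondegenerate interval in $I$, and suppose it has a finite endpoint $e$. The point $Q=(e,0)$ lies in $\mathcal Z$. The map $S_Q$ preserves $\mathcal Z$ and reverses the line $v=0$ about $Q$. This extends the interval past $e$, a contradiction. Hence $I=\mathbb R$.

Lemma 4.4 now gives scales in which every $S_P$ is a point reflection. Every action of $r_2$ is some $a_P$, and every action of $r_3$ is some $b_P$. Each $K(x_1)$ is symmetric about all its points, so it is a line by (E1). The same holds for the median curves of $X_3$. Thus $\{2,3\}$ is flat. □

### A.9 Proof of Lemma 4.6

*Proof of part 1.* Fix the variables outside $\{i,j,v\}$. By (E4), the scales $z_i,z_j$ do not vary with $x_v$. By (E2), $\ell_j=\beta z_i+\psi(x_v)$ with $\beta$ constant. The function $\psi$ is a monotone bijection, and we take it as the scale of $v$.

The map $r_{jv}$ acts on $z_j$ as a linear reflection and preserves the line $z_j=\beta z_i+\psi$. So it is a point reflection of the $(z_j,\psi)$-plane. By Lemma 4.1, its center runs through the whole median curve of $X_v$ as $z_i$ varies. Therefore every action of $r_v$ is a linear reflection in $\psi$, and the median curve is symmetric about each of its points. By (E1) it is a line. □

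*Proof of part 2.* Fix the variables outside $\{i,j,k,v\}$ and write $x=x_k$, $t=x_v$. We use the same letters for coordinates and the corresponding random variables. As above, $\ell_j=\beta z_i+\psi(x,t)$ with $\beta$ constant, and $\psi$ is a monotone bijection in each argument.

Put $\boldsymbol Y=(z_i,z_j,\psi)$. Both $(\boldsymbol Y,x)$ and $(\boldsymbol Y,t)$ are global coordinate systems. Apply part 1 at fixed $x$ and at fixed $t$. In these two systems respectively,

$$r_v:\ \psi\mapsto2\{\alpha(x)z_j+\gamma(x)\}-\psi,\qquad r_k:\ \psi\mapsto2\{\tilde\alpha(t)z_j+\tilde\gamma(t)\}-\psi .$$

The four coefficient functions are continuous, and $\alpha,\tilde\alpha$ never vanish.

**Step 1: a flow.** Let $S_c$ be the action of $r_{kv}$ on $(x,t)$ when $z_j=c$. By Lemma 4.1, $r_{jkv}$ acts as

$$(z_j,x,t)\mapsto(2c-z_j,\ S_c(x,t)),$$

where $c$ runs through $\mathbb R$ as $z_i$ varies. Commutation with $r_{kv}$ gives $S_cS_{c'}S_c=S_{2c-c'}$.

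Commutation with $r_j$ shows that $\psi+\psi\circ S_c$ is a constant $2e(c)$. The previous identity gives $e(2c-c')=2e(c)-e(c')$, so $e$ is affine. After shifting $\psi$ and $z_i$ by constants, we have

$$\psi\circ S_c=2\kappa c-\psi \tag{A.2}$$

for some $\kappa$. Commutation with $r_v$ shows that $r_{jkv}$ preserves the surface $\psi=\alpha(x)z_j+\gamma(x)$. Comparing coefficients of $z_j$ gives

$$\alpha(S_cx)=\alpha(x),\qquad \gamma(S_cx)+\gamma(x)=2c\{\kappa-\alpha(x)\}. \tag{A.3}$$

The same equations hold for $\tilde\alpha$ and $\tilde\gamma$ on the $t$-axis. By (E3), $S_c=T_{2c}S_0$ for a flow $T$ that acts on each axis separately and satisfies $S_0T_hS_0=T_{-h}$.

Suppose this flow has a fixed point $x^*$ on the $x$-axis. Orbits are monotone and cannot cross $x^*$. So for each $x$, the point $S_cx$ stays bounded as $c\to\infty$ or as $c\to-\infty$. Then (A.3) forces $\alpha\equiv\kappa$. Moreover, the $x$-coordinate of the center of $S_c$ stays between $x^*$ and $S_cx^*=S_0x^*$.

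If the flow had a fixed point on both axes, the centers of the $S_c$ would be bounded. But by (A.2), $\psi$ equals $\kappa c$ at the center, and $\kappa=\alpha\ne0$. This is impossible. We may therefore assume that there is no fixed point on the $x$-axis. The flow is then conjugate to translation there, and we rescale $x$ so that $S_cx=2c-x$. By (A.3), $\alpha$ is constant and $\gamma$ is affine.

**Step 2: $(\boldsymbol Y,x)$ is elliptical.** By Lemma 4.3, $\boldsymbol Y$ is elliptical given $x$, with a fixed scatter and a center that is affine in $x$. Equip the affine symmetry group of $(\boldsymbol Y,x)$ with an invariant inner product, using (F1). The group contains reflections with every normal direction in the hyperplane $\{x=0\}$. It also contains

$$r_{kv}:\ (z_i,z_j,\psi,x)\mapsto(z_i,\ z_j,\ 2\kappa z_j-\psi,\ 2z_j-x).$$

By conjugation, it contains reflections with every normal direction in $\{x=2z_j\}$. The two families generate an infinite irreducible group. By (F2), $(\boldsymbol Y,x)$ is elliptical.

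Choose an invertible affine image $\boldsymbol Y_0$ of $\boldsymbol Y$, and an affine function $w$ of $(\boldsymbol Y,x)$, so that $(\boldsymbol Y_0,w)$ is spherical. The maps $r_i$ and $r_j$ are orthogonal in these coordinates and send $\boldsymbol Y_0$ to a function of $\boldsymbol Y_0$. So they send $w$ to $\pm w$, and the coefficient of $x$ shows that the sign is $+$. Hence $w$ depends only on $(\psi,x)$. It follows that $t$ is a continuous function of $(\psi,w)$, strictly monotone in $w$.

**Step 3: in a suitable scale, $t$ is affine in $(\psi,x)$.** We use the following matching principle. Let $\chi_1,\chi_2$ be continuous functions of $(\boldsymbol Y_0,w)$, both increasing or both decreasing in $w$. If $(\boldsymbol Y_0,\chi_1)\stackrel d=(\boldsymbol Y_0,\chi_2)$, then $\chi_1\equiv\chi_2$. Indeed, given $\boldsymbol Y_0$, the events $\{\chi_1\le s\}$ and $\{\chi_2\le s\}$ are nested and equally likely. So $\chi_1=\chi_2$ almost surely, and everywhere by full support.

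Suppose first that the flow has no fixed point on the $t$-axis. After rescaling $t$, Step 2 gives an affine function $\tilde w$ of $(\psi,t)$ such that $(\boldsymbol Y_0,\tilde w)$ is spherical. A spherical law is determined by any one of its margins, through its characteristic function. So $(\boldsymbol Y_0,\tilde w)\stackrel d=(\boldsymbol Y_0,w)$, and the matching principle gives $\tilde w=\pm w$. Thus $t$ is affine in $(\psi,x)$.

Suppose instead that the flow has a fixed point on the $t$-axis, so that $\tilde\alpha\equiv\kappa$. The marginal law of $\boldsymbol Y$ is invariant under $r_i$, $r_j$ and $\psi\mapsto2\kappa z_j-\psi$. These maps have the same linear parts as $r_i,r_j,r_k$ at fixed $t$. By Lemma 4.3, given $t$, the vector $\boldsymbol Y_0$ is therefore spherical about a center $\tilde\gamma(t)\boldsymbol b$, where $\boldsymbol b\ne\mathbf 0$ is fixed.

The projection of a spherical vector in $\mathbb R^3$ on a unit vector has the form $\rho\,\Omega$. Here $\rho$ is its length, and $\Omega$ is uniform on $[-1,1]$ and independent of $\rho$. The function $s\mapsto\mathbb E\exp\{-(s+\rho\Omega)^2\}$ has its unique maximum at $s=0$. Since $\boldsymbol Y_0$ is itself spherical, its projections along $\boldsymbol b$ and orthogonal to $\boldsymbol b$ have the same law. Comparing this expectation for the two projections gives $\tilde\gamma(t)=0$ almost surely.

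Write $t=\chi(\boldsymbol Y_0,w)$. For every orthogonal $\mathbf O$ we now have

$$\big(\mathbf O\boldsymbol Y_0,\ \chi(\mathbf O\boldsymbol Y_0,w)\big)\stackrel d=(\boldsymbol Y_0,t)\stackrel d=\big(\mathbf O\boldsymbol Y_0,\ \chi(\boldsymbol Y_0,w)\big).$$

The matching principle gives $\chi(\mathbf O\boldsymbol Y_0,w)=\chi(\boldsymbol Y_0,w)$. But $\chi$ depends on $\boldsymbol Y_0$ only through the affine function $\psi$, and any two values of $\psi$ occur on a common sphere. So $t$ is a function of $w$ alone. We take $w$ as its scale, and again $t$ is affine in $(\psi,x)$.

In both cases $(z_i,z_j,x,t)$ is an invertible affine image of $(\boldsymbol Y,x)$, and so is elliptical. Its four maps $r_i,r_j,r_k,r_v$ are then affine, as in Section A.1. □

### A.10 Proof of Lemma 4.7

*Proof.* **Step 1: the flat edges connect $V$.** Consider the components of the graph of flat edges on $V$, including single vertices. Suppose a vertex $v$ outside a component is adjacent to some but not all of it. Then the component has a flat edge $\{i,j\}$ with $v\sim j$ and $v\not\sim i$. By Lemma 4.6, $\{j,v\}$ is flat, a contradiction.

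So between any two components, either all pairs are edges of $G$ or none are. Suppose there are at least two components, and choose one vertex from each. The chosen vertices induce a connected graph with a connected complement. By (F3) and Lemma 4.5, two of them form a flat edge, again a contradiction.

**Step 2: every edge is flat.** Let $k\sim v$. Suppose first that the set $D$ of vertices at distance at least two from $\{k,v\}$ is nonempty. By Step 1 there is a flat edge $\{i,j\}$ with $i\in D$ and $j\notin D$. If $j$ is adjacent to both $k$ and $v$, apply part 2 of Lemma 4.6. If it is adjacent to only one, apply part 1 twice. In either case $\{k,v\}$ is flat.

In general, take a shortest path $v=v_0,v_1,\dots,v_m=k$ in the complement, so that $m\ge2$. The vertices $v_0,\dots,v_{m-2}$ are adjacent to $k$ in $G$. The vertex $v_{m-1}$ is adjacent to neither $k$ nor $v_{m-2}$, so $\{k,v_{m-2}\}$ is flat. Now apply part 1 of Lemma 4.6 to the induced paths $v_{s+1}\sim k\sim v_s$ for $s=m-3,\dots,0$.

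**Step 3: a gluing criterion.** Call $u\in W$ *straight in $W$* if, for each $\boldsymbol x_{V\setminus W}$, a single scale makes every action of $r_u$ a linear reflection. We claim that a connected $W$ with $|W|\geq2$ is flat if all its vertices are straight in $W$.

By (E1), these scales agree with those of the edges inside $W$, which are flat by Step 2. So the center of each $r_u$ is affine in each variable separately. By (E2), its slope in one variable does not depend on any other. Hence it is affine, which proves the claim.

**Step 4: every triangle is flat.** Let $K=\{u,p,q\}$ be a triangle. It is flat in each of the following situations.

(a) *Some vertex outside $K$ is adjacent to exactly one vertex of $K$.* This is part 2 of Lemma 4.6.

(b) *Some $i\notin K$ with $i\not\sim u$ forms a flat triangle $\{i,p,q\}$.* The scale of $p$ given by the edge $\{i,p\}$ does not vary with $x_q$, by flatness, or with $x_u$, by (E4). So $p$ is straight in $K$, and likewise $q$. By (E2), the center of $r_p$ is $\beta z_q+\psi(x_u)$ with $\beta$ constant. The flat edge $\{p,u\}$ therefore gives $u$ the scale $\psi$ for every $z_q$. So $u$ is straight in $K$, and Step 3 applies.

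(c) *Some vertex outside $K$ is adjacent to no vertex of $K$.* Since $G$ is connected, there is an edge $\{i',i\}$ with $i'$ at distance two from $K$ and $i$ at distance one. By (a), every triangle formed by $i$ and two vertices of $K$ is flat. If $i$ has one or two neighbors in $K$, use (a) or (b). If it has three, the scale of $p$ given by $\{i,p\}$ varies with neither $x_q$ nor $x_u$. So $p$ is straight in $K$, as are $q$ and $u$, and Step 3 applies.

For a general triangle, take a shortest path $u=u_0,\dots,u_m$ in the complement from $u$ to $\{p,q\}$. Each $\{u_s,p,q\}$ with $s\le m-2$ is a triangle of $G$. The vertex $u_{m-1}$ is adjacent to at most one vertex of the last of these, which is therefore flat by (a) or (c). Repeated use of (b) shows that $K$ is flat.

**Step 5: conclusion.** Given $u\in V$, choose a neighbor $p$. By (E4), the scale of $u$ from the edge $\{u,p\}$ can vary only with a common neighbor $q$. By Step 4 it does not vary with $x_q$ either. So every vertex is straight in $V$, and $V$ is flat by Step 3. □
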